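# Learning node embeddings via summary graphs: why the walks must be shortened

Claude

*Autonomous unpublished manuscript*

## Abstract

Node embeddings of a large graph are often learned on a smaller summary graph and then restored. Zhou, Liu, Koutra, Shen and Cheng analyzed this approach by comparing the τ-step kernel of a graph with the τ-step kernel of its summary. We show that under this comparison almost no compression is possible in the worst case. On the $n$-cycle, every summary with $k$ supernodes has error $\Omega(1-k/n)$, for every $\tau\le n^2/49$.

We then show that one change removes the obstruction: use a shorter walk on the summary. With the same edge weights and restoration rule, and for $1\ll\tau\le n^2$, every connected bounded-degree graph has a summary with $O_\varepsilon(n/\sqrt\tau)$ supernodes on which $O(\varepsilon^{-2})$ steps reproduce τ steps within spectral error ε. Both orders are optimal. On each such graph, these summaries need no more supernodes than the best arbitrarily reweighted summary, up to a polynomial loss in accuracy. Disconnected supernodes are essential: if supernodes must be connected, some graphs of maximum degree three need $\Omega(n)$ of them, whatever walk length is used.

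## 1 Introduction

A summary graph groups nodes into supernodes and adds up the edges between groups. Zhou et al. [1] showed that the kernels of DeepWalk, LINE and GCN, computed on a summary and restored, are the kernels of a configuration-model reconstruction. They bounded the τ-step error by τ times the one-step error, up to a degree factor, and proposed searching for summaries that make this error small.

We ask how much compression such a search can achieve. There appears to be ample room, since the τ-step kernel of a cycle is close to a matrix of rank $O(n/\sqrt\tau)$. However, merging nodes speeds up the random walk, and we prove that no partition of the cycle avoids this effect.

A shorter walk can compensate only if the speed-up is the same throughout the graph. For a graph with both path-like and tree-like regions, we prove that connected supernodes cannot achieve this. Overlapping clouds of nodes can. We assign each node to the cluster in which a random walk from it ends, so that one step on the summary imitates many steps on the graph. Table 1 lists the results.

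**Table 1.** Supernodes needed for a small fixed error ε, in the worst case over connected graphs of fixed maximum degree $\Delta\ge3$. Here τ is large and $n\ge C\tau$.

| Supernodes | Walk length on the summary | Supernodes needed | Theorem |
|---|---|---|---|
| arbitrary | τ, as in [1] | $(1-O(\varepsilon))n$ | 1 |
| connected | any | $\Theta(n)$ | 2 |
| arbitrary | any; $O(\varepsilon^{-2})$ suffices | $\Theta_\varepsilon(n/\sqrt\tau)$ | 3, 4 |

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 proves the two lower bounds, gives the construction and shows that it is optimal. Section 5 concludes.

## 2 Related Work

**Embedding learning by summarization.** The framework of [1] was developed further in [2, 3]. Loukas [4] gave spectral guarantees for coarsening. Joly and Keriven [5] derived message-passing guarantees by changing the propagation matrix. These works bound the error in terms of a quality measure of a given partition. Our lower bounds hold for all partitions, and our upper bound guarantees a compression ratio in advance.

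**Reduction with new weights.** Li and Schild [6] preserve a chosen subspace using reweighted minors. Fornace and Lindsey [7] approximate a reversible Markov chain by an induced chain on selected states, restored through committor functions. Our construction chooses only a partition and one integer.

**Ideas used here.** It is well known in algebraic multigrid that piecewise-constant aggregation overestimates energy, and that a scalar correction helps on grids [8]. Theorem 1 proves a form of this effect for every partition. Smoothing cluster indicators by a walk is the idea of smoothed aggregation [9]. Aggregating a power of the walk is the use of a lag time in Markov state models [10]. Our new step is to realize such a model as an ordinary summary of the original graph. It relies on Bownik's selector form [11] of the Marcus–Spielman–Srivastava theorem [12]. We know of no earlier version of Theorems 1–3.

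## 3 Preliminary

Table 2 lists the main symbols. Unmarked norms are Euclidean or spectral. The letters $c,C$ and the notation $O(\cdot)$ stand for positive absolute constants.

**Table 2.** Symbols.

| Symbol | Definition |
|---|---|
| $G=(V,E)$, $n$, $\Delta$ | graph, number of nodes, maximum degree |
| $A$, $D$, $d_x$ | adjacency matrix, degree matrix, degree of $x$ |
| $N$, $N_s$, $N_r$ | normalized adjacency matrix of the original, summary and reconstructed graph |
| $k$, $R$, $\Pi$ | number of supernodes, restoration matrix, projection $RR^\top$ |
| $\tau$, $j$ | walk length on the graph and on the summary |

### 3.1 Graph Embedding

Let $N=D^{-1/2}AD^{-1/2}$. The kernels of [1] are $D^{1/2-\alpha}N^\tau D^{1/2-\alpha}$ with $0\le\alpha\le1$. DeepWalk uses their average over a window, with $\alpha=1$ [13]. All our theorems hold for both families

$$f_t(x)=x^t\qquad\text{and}\qquad f_t(x)=\frac1t\sum_{i=1}^t x^i .$$

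We use four elementary facts, for $x\in[-1,1]$.

* **(K1)** $|f_t(x)|\le f_t(|x|)\le1$ and $f_t(|x|)(1-|x|)\le1/t$. Hence $f_t(x)^2(1-x^2)\le2/t$.
* **(K2)** $1-f_t(x)\le t(1-x)$. If $x\ge0$, then $1-f_t(x)\ge\frac14\min\{1,t(1-x)\}$.
* **(K3)** $f_t'(x)\ge t/64$ whenever $x\ge0$ and $f_t(x)\ge1/4$.
* **(K4)** If $q$ is odd and $jq\ge t$ has the parity of $t$, then $|f_j(x^q)-f_t(x)|\le1/j+2(jq-t)/t$.

To check them, write $f_t(x)=\mathbb E x^\kappa$, where κ equals $t$ or is uniform on $\{1,\dots,t\}$. (K1) is a geometric sum. (K2) follows from $1-x^i\le i(1-x)$ and, for $x\ge0$, from $1-x^i\ge\frac12\min\{1,i(1-x)\}$. For (K3), use $f_t'(x)\ge\frac t8\mathbb E[x^\kappa;\kappa>t/8]$.

For (K4), first note that $|f_{jq}-f_t|\le2(jq-t)/t$. The powers satisfy $f_j(x^q)=f_{jq}(x)$. For the averages these two values differ by at most $1/j$: by monotonicity of $x^i$ if $x\ge0$, and because both lie in $[-1/j,0]$ if $x<0$.

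The energy of a vector $y=D^{1/2}\phi$ is

$$\mathcal D(y)=\langle y,(I-N)y\rangle=\sum_{xx'\in E}|\phi(x)-\phi(x')|^2 .$$

### 3.2 Graph Summarization

A summary is a partition of $V$ into supernodes $S_1,\dots,S_k$, with weights $A_s(p,q)=\sum_{x\in S_p,\,y\in S_q}A(x,y)$. Let $\operatorname{vol}S=\sum_{x\in S}d_x$. Put $R(x,p)=\sqrt{d_x/\operatorname{vol}S_p}$ for $x\in S_p$, and $R(x,p)=0$ otherwise. Then

$$R^\top R=I,\qquad N_s=R^\top NR,\qquad N_r=RN_sR^\top=\Pi N\Pi .$$

The range of Π consists of the vectors $D^{1/2}\phi$ with φ constant on supernodes.

By [1, Theorem 1], restoring the $j$-step kernel of the summary gives $D^{1/2-\alpha}N_r^jD^{1/2-\alpha}$. Removing the common degree factors gives one error measure for all α.

**Definition 1.** The error of a summary is

$$\operatorname{err}(\tau,j)=\|f_\tau(N)-Rf_j(N_s)R^\top\|=\|f_\tau(N)-f_j(N_r)\|.$$

Let $k^*(\delta)$ be the least number of parts of a partition for which $\|f_\tau(N)-RXR^\top\|\le\delta$ for some matrix $X$.

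The setting of [1] is $j=\tau$. The benchmark $k^*$ permits any weights and any computation on the supernodes.

## 4 Theoretical analysis

### 4.1 Walks of equal length

**Theorem 1.** Let $G$ be the $n$-cycle, with or without a loop at every node, and let $n\ge7\sqrt\tau$. Every summary with $k$ supernodes satisfies

$$\operatorname{err}(\tau,\tau)\ge c\Big(1-\frac kn\Big),\qquad \|f_\tau(N)-f_\tau(N_r)\|_F\ge c\Big(1-\frac kn\Big)\Big(\frac n{\sqrt\tau}\Big)^{1/2}.$$

By (K1), the kernel itself has squared Frobenius norm $O(n/\sqrt\tau)$. So the relative error is also $\Omega(1-k/n)$ in the norm used in [1].

*Proof.* We begin with a lemma that holds for every graph and every summary.

**Lemma 1.** Let $u$ be a unit eigenvector of $N$, possibly complex, with eigenvalue $\lambda\ge1-1/(2\tau)$. Put $\eta=\|(f_\tau(N)-f_j(N_r))u\|$. Then $\|(I-\Pi)u\|\le2\eta$, and some $v$ in the range of Π satisfies

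$$\|u-v\|\le9\eta,\qquad \mathcal D(v)\le\frac{64}{j}\big(\tau(1-\lambda)+\eta\big).$$

If $j=\tau$, then also $\mathcal D(u-v)\le144\eta/\tau$.

*Proof.* Both λ and $f_\tau(\lambda)$ are at least $1/2$. The first claim follows because $f_j(N_r)u$ lies in the range of Π. It implies $\|(N_r-\lambda)u\|\le2\|(I-\Pi)u\|\le4\eta$. Thus the spectral measure ν of $N_r$ at $u$ satisfies

$$\int(f_j(\mu)-f_\tau(\lambda))^2d\nu=\eta^2,\qquad\int(\mu-\lambda)^2d\nu\le16\eta^2 .$$

Let $J=\{\mu\in[0,1]:f_j(\mu)\ge1/4\}$ and $v=\mathbf 1_J(N_r)u$. Since $0\notin J$, the vector $v$ lies in the range of Π. The two integrals give $\nu([0,1]\setminus J)\le16\eta^2$ and $\nu([-1,0))\le64\eta^2$. Hence $\|u-v\|^2=1-\nu(J)\le80\eta^2$.

By (K3) and (K2),

$$\mathcal D(v)=\int_J(1-\mu)\,d\nu\le\frac{64}j\int_J(1-f_j(\mu))\,d\nu\le\frac{64}j\big(\tau(1-\lambda)+\eta\big).$$

If $j=\tau$, then $\lambda\in J$, and (K3) gives

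$$\mathcal D(u-v)=(1-\lambda)(1-\nu(J))+\int_J(\lambda-\mu)\,d\nu\le\frac{40\eta^2+64\eta}{\tau}.$$

Finally, $\eta\le2$. ∎

We now prove Theorem 1. Let $H=\lfloor n/(2\pi\sqrt\tau)\rfloor$, so that $H\ge n/(4\pi\sqrt\tau)$. For $1\le h\le H$, the vector $u_h(x)=e^{2\pi ihx/n}$ has eigenvalue at least $\cos(2\pi h/n)\ge1-1/(2\tau)$.

Apply Lemma 1 to $u_h/\sqrt n$, obtaining $\eta_h$ and $v_h$. Put $w_h=u_h-\sqrt n\,v_h$, let $\bar\eta$ be the mean of the $\eta_h$, and define

$$\Psi(x)=\frac1H\sum_{h=1}^H\big(|w_h(x)|^2+\tau|w_h(x+1)-w_h(x)|^2\big).$$

The lemma gives $\sum_x\Psi(x)\le C\bar\eta n$.

Suppose that $x$ and $y=x+\rho$ share a supernode, where $1\le\rho\le n/2$. Then $v_h(x)=v_h(y)$. With $\beta=\pi\rho/n$,

$$\frac1H\sum_h|w_h(x)-w_h(y)|^2=\frac4H\sum_h\sin^2(h\beta)\ge c_1\min\{1,\rho^2/\tau\}.\tag{1}$$

If $H\beta\le\pi/2$, the inequality follows from $\sin z\ge2z/\pi$. Otherwise it follows from $4\sum_h\sin^2(h\beta)=2H+1-\sin((2H+1)\beta)/\sin\beta$ and $1/\sin\beta\le H$.

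Call a node *bad* if it lies on an arc over which Ψ has average at least $c_1/4$. One of $x,y$ is bad:

* If $\rho\ge\sqrt\tau$, then (1) gives $2\Psi(x)+2\Psi(y)\ge c_1$.
* If $\rho<\sqrt\tau$, Cauchy–Schwarz bounds the left side of (1) by $(\rho/\tau)\sum_{z=x}^{y-1}\Psi(z)$. So Ψ has average at least $c_1$ on this arc.

Each supernode therefore contains at most one node that is not bad. A minimal family of such arcs covering the bad nodes covers each node at most twice. Hence

$$n-k\le\#\{\text{bad nodes}\}\le\frac8{c_1}\sum_x\Psi(x)\le C\bar\eta n .$$

The spectral error is at least $\bar\eta$. The squared Frobenius error is at least $\sum_h\eta_h^2\ge H\bar\eta^2$. ∎

The theorem also applies to GCN, with the loops of $A+I$ summarized like other edges. Take τ layers of width one with unit weights. On nonnegative features ReLU does nothing, so the error is $(N^\tau-N_r^\tau)X$. Splitting a worst-case vector into positive and negative parts gives a nonnegative unit feature with error $\Omega(1-k/n)$.

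### 4.2 Connected supernodes

Methods based on edge contraction produce connected supernodes. Tuning the walk length does not rescue them.

**Theorem 2.** There is an absolute $\varepsilon_0>0$ with the following property. For every τ and every $n\ge C\tau$, there is a connected simple $n$-node graph of maximum degree three on which every summary with connected supernodes and $\min_j\operatorname{err}(\tau,j)\le\varepsilon_0$ has $k\ge cn$.

*Proof.* Join node $0$ of a cycle by an edge to the root $o$ of a complete binary tree $T$. Let $T_x$ be the subtree rooted at $x$, and let $V_x=\operatorname{vol}T_x$.

Put $K=2^{14}$ and $\varepsilon_0=1/(160K)$. Choose the height so that the children $a,a'$ of $o$ have $K\tau\le V_a\le5K\tau$. For $C$ large enough, the cycle has length $n'\ge n/2\ge7\sqrt\tau$. Suppose that $\operatorname{err}(\tau,j)\le\varepsilon_0$.

We need an inequality for subtrees. Let $x\ne o$ be a tree node, and write $y^-$ for the parent of $y$. Then

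$$\sum_{y\in T_x}d_y(\phi(y)-\phi(x^-))^2\le2V_x\sum_{y\in T_x}(\phi(y)-\phi(y^-))^2.\tag{2}$$

Indeed, on $T_x$ we have $\phi-\phi(x^-)=\sum_{y\in T_x}(\phi(y)-\phi(y^-))\mathbf 1_{T_y}$. The subtrees at depth $i$ below $x$ are disjoint and have volume at most $2^{-i}V_x$. The triangle inequality over depths, followed by Cauchy–Schwarz, gives (2).

*Step 1: cutting off a large subtree forces a long walk.* Call a tree node $x\neq o$ *cut* if $x$ and $x^-$ lie in different supernodes. By connectedness, $T_x$ is then a union of supernodes. So $\psi=D^{1/2}\mathbf 1_{T_x}/\sqrt{V_x}$ lies in the range of Π, and (K2) gives

$$\langle\psi,(I-f_j(N_r))\psi\rangle\le j\,\mathcal D(\psi)=j/V_x .$$

The vectors that are odd under exchanging $T_x$ with its sibling subtree form an $N$-invariant space. It carries half of $\|\psi\|^2$. By (2), its eigenvalues are at most $1-1/(2V_x)$. The same bound holds for their absolute values, because changing signs on alternate levels negates $N$ on this space. By (K1) and (K2),

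$$\langle\psi,(I-f_\tau(N))\psi\rangle\ge\tfrac1{16}\min\{1,\tau/V_x\}.$$

The right side is at least $2\varepsilon_0$. Comparing the two displays gives

$$j\ge\tfrac1{32}\min\{V_x,\tau\}\quad\text{for every cut node }x.\tag{3}$$

*Step 2: $j\ge\tau/32$.* Suppose not. By (3), every cut node has $V_x\le32j$.

Let $u$ be a top unit eigenvector among the vectors that are odd under exchanging $T_a$ and $T_{a'}$. The test vector $D^{1/2}(\mathbf 1_{T_a}-\mathbf 1_{T_{a'}})$ shows that $1-\lambda\le1/(K\tau)$. Take $v=D^{1/2}\phi$ from Lemma 1. On $T$, the function φ equals $\phi(o)$ outside the subtrees of the topmost cut nodes. Applying (2) to those subtrees gives

$$\sum_{y\in T}d_y(\phi(y)-\phi(o))^2\le64j\,\mathcal D(v)\le64^2(1/K+\varepsilon_0)<\tfrac12 .$$

But $u$ is supported on $T$ and orthogonal to $D^{1/2}\mathbf 1_T$. So the left side is at least $(1-9\varepsilon_0)^2>1/2$, a contradiction.

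*Step 3: a long walk forces many supernodes.* Choose $\theta\in(2\pi/n')\mathbb Z$ with $1/(2\sqrt\tau)\le\theta\le1/\sqrt\tau$. Let $u(x)=\sqrt{2/n'}\sin(\theta x)$ on the cycle and $u=0$ on $T$. This is a unit eigenvector with eigenvalue $\cos\theta$. Lemma 1 gives $v=D^{1/2}\phi$ with $\langle u,v\rangle\ge1/2$ and $\mathcal D(v)\le64/j$.

Each supernode meets the cycle in an arc, so φ changes across at most $k$ cycle edges. The partial sums of $\sin(\theta x)$ are $O(1/\theta)$, and the full sum is zero. Summation by parts and Cauchy–Schwarz give

$$\frac12\le\frac{C}{\theta\sqrt{n'}}\sum_x|\phi(x+1)-\phi(x)|\le\frac{C}{\theta\sqrt{n'}}\sqrt{\frac{64k}j}.$$

Thus $k\ge cn'j/\tau$, and Step 2 finishes the proof. ∎

### 4.3 Approximating kernels with short walks

**Theorem 3.** Let $\varepsilon>0$ be smaller than an absolute constant. Let $G$ be a connected simple graph with $2\Delta\varepsilon^{-16}\le\sqrt\tau\le n$. Let $j$ be the least integer that is at least $\varepsilon^{-2}$ and has the parity of τ. Then $G$ has a summary with

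$$\operatorname{err}(\tau,j)\le C\varepsilon\qquad\text{and}\qquad k\le\min\Big\{k^*(\varepsilon^4),\ \frac{2|E|}{\varepsilon^4\sqrt\tau}\Big\}.$$

*Proof.* We build a fractional partition, smooth it by a walk, and round it.

A *soft partition* is a nonnegative matrix $F$ whose row $x$ is a probability distribution on labels. Label $p$ has volume $\omega_p=\sum_xd_xF(x,p)$. Put $Z_F=D^{1/2}F\operatorname{diag}(\omega)^{-1/2}$. For $y=D^{1/2}\phi$,

$$\|y\|^2-\|Z_F^\top y\|^2=\min_g\sum_{x,p}d_xF(x,p)(\phi(x)-g_p)^2,\tag{4}$$

since the minimum is attained at the weighted means. In particular $\|Z_F\|\le1$. For an ordinary partition, $Z_F=R$.

We need three lemmas. The first provides soft partitions whose labels all have large volume.

**Lemma 2.** Let $1\le m\le|E|/2$ be an integer, and put $\mathcal V(y)=64m^2\langle y,(I-N^2)y\rangle$.

(a) Some soft partition has at most $|E|/m$ labels, each of volume at least $m$, and makes (4) at most $\mathcal V(y)$ for all $y$.

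(b) Given a partition with $k_0$ parts and projection $\Pi_0$, some soft partition has at most $k_0$ labels, each of volume at least $m$, and makes (4) at most $4\|(I-\Pi_0)y\|^2+3\mathcal V(y)$ for all $y$.

*Proof.* Take a closed walk $(x_i)$ that traverses each edge once in each direction. Node $x$ occupies $d_x$ of its $2|E|$ positions. We label positions, and let row $x$ of $F$ be the average over the positions of $x$.

Cut the walk into segments of between $4m$ and $8m$ positions. Split each segment into its even and its odd positions, and call these sets *strands*. There are at most $|E|/m$ strands, each of size between $2m$ and $4m$.

Let $\tilde\phi=D^{-1}A\phi$. Comparing both $\phi(x_i)$ and $\phi(x_{i+2})$ with $\tilde\phi(x_{i+1})$ gives

$$\sum_i(\phi(x_{i+2})-\phi(x_i))^2\le4\sum_x\sum_{x'\sim x}(\phi(x')-\tilde\phi(x))^2=4\langle y,(I-N^2)y\rangle .$$

Let $\bar\phi_S$ be the mean of φ over a strand $S$. Cauchy–Schwarz along each strand now gives

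$$\sum_S\sum_{i\in S}(\phi(x_i)-\bar\phi_S)^2\le\mathcal V(y).\tag{5}$$

Using the strands as labels proves (a).

For (b), call a part and its positions *small* if the part has volume less than $m$. Positions that are not small keep their labels. If at least half of a strand is small, its small positions receive one new common label. In any other strand, each small position borrows the label of a uniformly random non-small position of that strand. All labels now have volume at least $m$. Comparing volumes shows that there are no more new labels than small parts.

In (4), take $g_p$ to be the old mean for an old label and the strand mean for a new label. If $i$ borrows label $p$ from $i'$, its cost is at most

$$3\big[(\phi(x_i)-\bar\phi_S)^2+(\bar\phi_S-\phi(x_{i'}))^2+(\phi(x_{i'})-g_p)^2\big].$$

Each $i'$ lends total weight at most one. Summing and using (5) proves (b). ∎

The next lemma is essentially the iterated selector theorem of [11]. We derive the form we need from the finite case of [11, Theorem 1.5]:

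> If positive semidefinite matrices $T_i$ satisfy $\sum_iT_i\preceq I$ and $\operatorname{tr}T_i\le\delta$, and the indices are split into pairs, then one can select an index from each pair so that the selected matrices sum to within $2\sqrt\delta+\delta$ of $\frac12\sum_iT_i$.

**Lemma 3.** Let $X_i$ be finitely many independent positive semidefinite random matrices, each taking finitely many values. Suppose that $\operatorname{tr}X_i\le\gamma\le1$ always, and that $\sum_i\mathbb EX_i\preceq I$. Then some outcome has $\|\sum_i(X_i-\mathbb EX_i)\|\le C\sqrt\gamma$.

*Proof.* After perturbing the total mean by at most $\sqrt\gamma$, we may assume that each $X_i$ is uniform on a list of $2^h$ values. We halve all lists repeatedly. When they have length $2^t$, let $\Sigma_t$ be the sum of their averages, and let $\sigma_t=\max\{1,\|\Sigma_t\|\}$.

Pair the entries within each list, scale them by $2^{-t}/\sigma_t$, and apply the quoted theorem. This gives $\|\Sigma_{t-1}-\Sigma_t\|\le6\sigma_t\sqrt{2^{-t}\gamma}$. Hence every $\sigma_t$ is at most $2\prod_{i\ge1}(1+6\cdot2^{-i/2})<\infty$, and the increments sum to $O(\sqrt\gamma)$. ∎

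The matrix $N_s$ is quadratic in the labels, so Lemma 3 does not apply to it directly. We round one nearly independent set of nodes at a time.

**Lemma 4.** Let γ be smaller than an absolute constant. Let $F$ be a soft partition with all volumes at least $\Delta/\gamma$, and let $Z=Z_F$. Then some ordinary partition with the same labels satisfies

$$\|R^\top NR-Z^\top NZ\|\le C\gamma^{1/4},\qquad\|R^\top Z-Z^\top Z\|\le C\gamma^{1/4}.$$

*Proof.* Draw labels $p(x)$ independently from the rows of $F$, and put $b_x=\sqrt{d_x/\omega_{p(x)}}\,e_{p(x)}$. Then $z_x=\mathbb Eb_x$ is row $x$ of $Z$, and $\sum_x\mathbb Eb_xb_x^\top=I$. Both $b_x$ and $z_x$ have norm at most $\sqrt{\gamma d_x/\Delta}$.

Let $q=\lceil\gamma^{-1/4}\rceil$. Following Lovász [14], split $V$ into classes $U_1,\dots,U_q$ with as few internal edges as possible. Each node $x$ then has at most $d_x/q$ neighbors in its own class. Write $N=N_{\rm in}+N_{\rm out}$ for the edges inside and between classes. The row sums of the corresponding parts of $D^{-1}A$ give $\|N_{\rm in}\|\le1/q$ and $\|N_{\rm out}\|\le1$.

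We fix the labels class by class. After $t$ classes, let $Y_t$ have row $b_x$ at fixed nodes and row $z_x$ elsewhere. Let

$$\Gamma_t=\sum_{x\text{ fixed}}b_xb_x^\top+\sum_{x\text{ not fixed}}\mathbb Eb_xb_x^\top\succeq Y_t^\top Y_t .$$

Thus $Y_0=Z$ and $\Gamma_0=I$. Assume inductively that $\|\Gamma_{t-1}\|\le2$.

For $x\in U_t$, let $a_x$ be row $x$ of $N_{\rm out}Y_{t-1}$. It is already determined, and

$$\|a_x\|\le\sum_{y\sim x}(d_xd_y)^{-1/2}\sqrt{\gamma d_y/\Delta}\le\sqrt\gamma .$$

The stacked vectors $\xi_x=(b_x,a_x,z_x)$ are independent and have $\|\xi_x\|^2\le3\gamma$. Adding the norms of the diagonal blocks gives $\|\sum_{x\in U_t}\mathbb E\xi_x\xi_x^\top\|\le4$.

Apply Lemma 3 to the matrices $\xi_x\xi_x^\top/4$, and put $W_t=Y_t-Y_{t-1}$. The first block row gives

$$\|\Gamma_t-\Gamma_{t-1}\|,\quad\|W_t^\top N_{\rm out}Y_{t-1}\|,\quad\|W_t^\top Z\|\ \le\ C\sqrt\gamma .$$

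Since $q\sqrt\gamma=O(\gamma^{1/4})$, the inductive assumption is preserved. Also $W_t^\top N_{\rm out}W_t=0$, because $W_t$ is supported on one class. Summing over $t$, the matrix $Y=Y_q$ satisfies

$$Y^\top Y=I+O(\gamma^{1/4}),\qquad Y^\top NY=Z^\top NZ+O(\gamma^{1/4}),\qquad Y^\top Z=Z^\top Z+O(\gamma^{1/4}).$$

Here $N_{\rm in}$ contributes at most $3/q$ to the second error. The first relation shows that every label is used. The restoration matrix of the resulting partition is $R=Y(Y^\top Y)^{-1/2}=Y+O(\gamma^{1/4})$. ∎

We now prove Theorem 3.

*Construction.* Let $m=\lfloor\varepsilon^4\sqrt\tau\rfloor$, so that $\Delta\varepsilon^{-12}\le m\le|E|/2$. A partition attaining $k^*(\varepsilon^4)$ has $\|(I-\Pi_0)f_\tau(N)\|\le\varepsilon^4$. Use whichever part of Lemma 2 gives fewer labels, and call the result $F_0$. Its number of labels obeys the claimed bound.

Put $Z_0=Z_{F_0}$ and $M=Z_0Z_0^\top$. By (K1), $\mathcal V(f_\tau(N)y)\le128m^2\|y\|^2/\tau$. In either case, therefore,

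$$\|(I-M)^{1/2}f_\tau(N)\|\le C\varepsilon^4.\tag{6}$$

Let ℓ be the least integer with $j(2\ell+1)\ge\tau$, and let $B=N^{2\ell+1}$. By (K4),

$$\|f_j(B)-f_\tau(N)\|\le1/j+4j/\tau\le\varepsilon/2.\tag{7}$$

Set $F=(D^{-1}A)^\ell F_0$. This assigns each node the label found at the end of an ℓ-step walk. Degrees are stationary for the walk, so the volumes do not change. Hence

$$Z:=Z_F=N^\ell Z_0,\qquad L:=Z^\top NZ=Z_0^\top BZ_0 .$$

Our summary is the rounding of $F$ given by Lemma 4 with $\gamma=\varepsilon^{12}$.

*Step 1: passing to the soft partition.* Both $N_s$ and $L$ are contractions, and $\|N_s-L\|\le C\varepsilon^3$. Telescoping gives $\|f_j(N_s)-f_j(L)\|\le Cj\varepsilon^3=O(\varepsilon)$.

Lemma 4 also gives $(R-Z)^\top(R-Z)=I-Z^\top Z+O(\varepsilon^3)$. Since $L^2\preceq Z^\top Z$, (K1) yields

$$\|(R-Z)f_j(L)\|^2\le\|f_j(L)^2(I-L^2)\|+O(\varepsilon^3)=O(\varepsilon^2).$$

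Using $Z_0L^iZ_0^\top=(MB)^iM$, we conclude that

$$Rf_j(N_s)R^\top=Zf_j(L)Z^\top+O(\varepsilon)=N^\ell f_j(MB)M\,N^\ell+O(\varepsilon).\tag{8}$$

*Step 2: removing $M$.* The set $J=\{x\in[-1,1]:|f_j(x)|<\varepsilon\}$ is an interval containing $0$. For the window average this uses $|f_j|\le1/j<\varepsilon$ on $[-1,0]$.

Let $Q$ project onto the eigenvectors of $B$ with eigenvalues outside $J$. By (7), $|f_\tau(N)|\succeq\varepsilon/2$ on the range of $Q$. So (6) gives $\|(I-M)Q\|\le C\varepsilon^3$.

Put $M'=Q+(I-Q)M(I-Q)$. Then $0\preceq M'\preceq I$ and $\|M-M'\|\le2\|(I-M)Q\|$. Telescoping over at most $j+1$ factors gives

$$f_j(MB)M=M'^{1/2}f_j\big(M'^{1/2}BM'^{1/2}\big)M'^{1/2}+O(\varepsilon).$$

The main term commutes with $Q$, and on the range of $Q$ it equals $f_j(B)$. On the complement, $aI\preceq B\preceq bI$ for some $a\le0\le b$ in $J$. The same bounds hold there for $M'^{1/2}BM'^{1/2}$. So on the complement both the main term and $f_j(B)$ have norm at most ε. Hence

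$$f_j(MB)M=f_j(B)+O(\varepsilon).\tag{9}$$

*Step 3: removing $N^\ell$.* Every eigenvalue λ of $N$ satisfies $1-\lambda^{2\ell}\le1-|\lambda^{2\ell+1}|$. By (K1), $\|N^\ell f_j(B)N^\ell-f_j(B)\|\le1/j$. Combining this with (7), (8) and (9) gives $\operatorname{err}(\tau,j)=O(\varepsilon)$. ∎

**An algorithm.** Suppose that $\sqrt\tau\ge2\Delta\varepsilon^{-16}\log n$. The traces in Lemma 4 are then smaller by a factor $\log n$, so the matrix Bernstein inequality [15] can replace Lemma 3, with failure probability at most $n^{-2}$ per class. Independent labels therefore succeed with probability at least $1-1/n$. To obtain $2|E|/(\varepsilon^4\sqrt\tau)$ supernodes, compute the strands, run one ℓ-step walk from each node, and assign the node to the strand of a random position of the endpoint. This takes time $O(|E|+n\varepsilon^2\tau)$.

### 4.4 Optimality

Neither the order $n/\sqrt\tau$ nor the walk length $\varepsilon^{-2}$ can be reduced.

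**Theorem 4.** Let $G$ be the simple $n$-cycle with $n\ge7\sqrt\tau$, and take any summary.

(a) If $\operatorname{err}(\tau,j)<1/2$, then $k\ge n/(4\pi\sqrt\tau)$.

(b) If $j\le\tau/8$, then $\operatorname{err}(\tau,j)\ge c/\sqrt j$.

*Proof.* The $H$ eigenvectors in the proof of Theorem 1 have $f_\tau(\lambda)\ge1/2$, while $f_j(N_r)$ has rank at most $k$. This proves (a).

For (b), take $u=u_H/\sqrt n$, for which $1/12\le\tau(1-\lambda)\le1/2$. Let η be as in Lemma 1 and let $w=(I-\Pi)u$. Then

$$\langle u,N_ru\rangle=\langle u-w,N(u-w)\rangle\ge\lambda-3\|w\|^2\ge\lambda-12\eta^2 .$$

Both parts of (K2) now give

$$\tfrac14\tau(1-\lambda)-\eta\le\langle u,(I-f_j(N_r))u\rangle\le j(1-\lambda+12\eta^2).$$

Since $j\le\tau/8$, we get $\eta+12j\eta^2\ge1/96$, and so $\eta\ge c/\sqrt j$. ∎

## 5 Conclusion

With equal walk lengths, no better partitioning algorithm or sharper error bound can make the framework of [1] compress all bounded-degree graphs. With a shorter walk, the same summaries compress every connected bounded-degree graph by the worst-case optimal factor $\Theta(\sqrt\tau)$. They also match the size of any reweighted summary of error δ, at error $O(\delta^{1/4})$. This requires supernodes that edge contraction cannot produce.

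The construction is asymptotic in τ. We have not optimized the exponents 4 and 16 in Theorem 3, and its hypothesis is far from practical window sizes. It controls linear kernels in spectral norm, and does not cover DeepWalk's entrywise logarithm or nonlinear layers. It remains open whether the dependence of τ on the maximum degree can be removed, and whether $\delta^{1/4}$ can be improved to $O(\delta)$.
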